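\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\mathrm d}
\newcommand{\eins}{\mathbf 1}
\newcommand{\Berg}{\mathcal A}
\newcommand{\DOMAIN}{\mathcal D}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Bignorm}[1]{\Bigl\|#1\Bigr\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\allowdisplaybreaks

\title{The Weiss condition improves itself}
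\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T(\cdot)$ be a $C_0$--semigroup on a Hilbert space with
$\norm{T(t)}\le M$, and let $q_M=\pi/\arcsin(1/M)$. If the semigroup is
bounded analytic, we prove that the Weiss condition on an observation
operator $C$ is equivalent to admissibility in the Lorentz space
$L^{2,q_M}$. Without analyticity, the Weiss condition is equivalent, for
every finite $q>q_M$, to an estimate for the Laplace transform of the
output in a weighted Bergman space of exponent $q$. For the same $q$ and
scalar outputs, the decay $\norm{CT(t)}\lesssim t^{-1/2}$ implies
$L^{2,q}$--admissibility. For each $M>1$, all three statements fail
below $q_M$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the size of the output $y$ of the system
\[
\left\{
\begin{array}{lcl}
x'(t)+Ax(t)&=&0,\qquad x(0)=x_0,\\
y(t)&=&Cx(t).
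\end{array}
\right.
\]
Throughout, $-A$ generates a bounded $C_0$--semigroup $T(\cdot)$ on a
complex Hilbert space $H$. The operator $C$ maps $\DOMAIN(A)$ into a
complex Banach space $Y$ and is bounded for the graph norm. Our results
are expressed through the exponent
\[
q_M=\frac{\pi}{\arcsin(1/M)},\qquad M\ge1,
\]
where $M$ is a bound for the semigroup. It increases continuously with
$M$, and $q_1=2$.

We measure outputs on two scales. The first lives in the time domain.
For a measurable $f:\RR_+\to Y$, let $d_f(\alpha)$ be the measure of the
set where $\norm{f}>\alpha$, and let $f^*$ be the non-increasing
rearrangement of $\norm{f}$. The Lorentz space $L^{2,q}$,
$1\le q\le\infty$, has the quasi-norm
$\norm{f}_{2,q}=\norm{t^{1/2}f^*(t)}_{L^q(\ud t/t)}$. These spaces grow
with $q$, and $L^{2,2}=L^2$. For finite $q$ one has
\begin{equation}\label{eq:lorentz}
\norm{f}_{2,q}^q\simeq
\sum_{j\in\ZZ}\bigl(2^{-j}d_f(2^{-j/2})\bigr)^{q/2},
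\end{equation}
see \cite[Section 1.4]{Grafakos}.

\begin{definition}
The operator $C$ is \emph{$L^{2,q}$--admissible} if
$\norm{CT(\cdot)x}_{2,q}\lesssim\norm{x}$ for $x\in\DOMAIN(A)$.
\end{definition}

The second scale lives in the frequency domain. A point of the open right
half plane $\CC_+$ is always written $\la=\si+i\om$, and
$\ud\mu=\si^{-2}\,\ud\si\,\ud\om$ is the hyperbolic area. The weighted
Bergman space $\Berg^q$ consists of the holomorphic functions
$F:\CC_+\to Y$ for which
\[
\norm{F}_{\Berg^q}=\norm{\si^{1/2}F(\la)}_{L^q(\mu;Y)}
\]
is finite. The mean value property on the disc with centre $\la$ and
radius $\si/2$ shows that $\Berg^q$ embeds into $\Berg^\infty$. For
scalar functions, a classical theorem of Hardy and Littlewood gives
$H^2(\CC_+)\subset\Berg^q$ for all $q>2$. So these spaces lead from $H^2$
to $\Berg^\infty$, much as the spaces $L^{2,q}$ lead from $L^2$ to
$L^{2,\infty}$.

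We use two standard facts on sectorial operators. First, $T(\cdot)$ is
bounded analytic if and only if $\sup_{t>0}\norm{tAT(t)}<\infty$. Second,
put
\[
\psi(z)=\frac1{1+z}-\frac1{1+2z},\qquad
c_\psi=\int_0^\infty\psi(s)^3\,\frac{\ud s}s>0 .
\]
Then $H=\ker A\oplus\overline{\operatorname{ran}A}$, and
\begin{equation}\label{eq:calderon}
c_\psi x=\int_0^\infty\psi(sA)^3x\,\frac{\ud s}s,
\qquad x\in\overline{\operatorname{ran}A},
\end{equation}
as an improper integral \cite[Proposition 2.1.1 and Theorem 5.2.6]{Haase}.

\section{The Weiss condition and the bound of the semigroup}

\begin{definition}
The pair $(A,C)$ satisfies the \emph{Weiss condition} if
\begin{equation}\label{eq:weiss}
\sup_{\la\in\CC_+}\si^{1/2}\norm{C(\la+A)^{-1}}<\infty .
\end{equation}
\end{definition}

Since $C(\cdot+A)^{-1}x$ is the Laplace transform of the output,
\eqref{eq:weiss} is an estimate for this transform in $\Berg^\infty$.
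Weiss \cite{Weiss} conjectured that it implies $L^2$--admissibility when
$Y$ is a Hilbert space. For contraction semigroups this is true if the
output is scalar \cite{JP}, and false for general outputs \cite{JPP}. For
bounded analytic semigroups it is true for all $C$ precisely when $A$ has
upper square function estimates \cite{LeMerdy}, and it can fail for
scalar outputs \cite{JZ}. One recovers $L^2$--admissibility by
strengthening \eqref{eq:weiss} with a logarithmic factor, see
\cite{Zwart,JPP2}. Haak kept the hypothesis and weakened the conclusion.
His result, extended to Orlicz spaces in \cite{HJS}, involves the decay
estimate
\begin{equation}\label{eq:decay}
\norm{CT(t)x}\lesssim t^{-1/2}\norm{x},\qquad t>0,\ x\in\DOMAIN(A).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.3]{Haak}}]
For an exponentially stable analytic semigroup on a Banach space,
\eqref{eq:weiss}, \eqref{eq:decay} and $L^{2,\infty}$--admissibility are
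equivalent.
\end{theorem}

As noted in \cite{Haak}, the implications from \eqref{eq:decay} to
$L^{2,\infty}$--admissibility and from there to \eqref{eq:weiss} hold for
all bounded semigroups. Moreover, \cite[Theorem 2.4]{Haak} shows that no
fixed finite $q$ can replace $\infty$, even on Hilbert spaces. That
theorem is worded for one system and all $q$, but its proof chooses $q$
first and the semigroup afterwards. Does any single system need the weak
norm? If not, what determines its exponent?

For analytic semigroups on Hilbert spaces the first answer is no, so the
example in \cite{Haak} has to depend on $q$. The bound of the semigroup
alone provides a finite exponent.

\begin{theorem}\label{thm:analytic}
Let $T(\cdot)$ be bounded analytic on $H$. Assume that
$\norm{T(t)}\le M$ for $t>0$, or merely that $\norm{(1+tA)^{-1}}\le M$
for $t>0$. Then each of the following statements implies the other two.
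\begin{enumerate}
\item $(A,C)$ satisfies the Weiss condition.
\item $\norm{t^{1/2}CT(t)x}_{L^{q_M}(\ud t/t;Y)}\lesssim\norm{x}$ for
$x\in H$.
\item $C$ is $L^{2,q_M}$--admissible.
\end{enumerate}
\end{theorem}

The case $M=1$ is the contractive case of \cite{LeMerdy}. Without
analyticity there may be no finite Lorentz exponent, see
Remark~\ref{rem:shift}. Our main result says that in the frequency domain
the improvement takes place for every bounded semigroup on $H$ and every
output space.

\begin{theorem}\label{thm:bergman}
Let $\norm{T(t)}\le M$ for $t>0$, and let $q_M<q<\infty$. Then $(A,C)$
satisfies the Weiss condition if and only if
\[
\int_0^\infty\!\!\int_\RR\norm{C(\si+i\om+A)^{-1}x}^q\,
\si^{q/2-2}\,\ud\om\,\ud\si\lesssim\norm{x}^q,\qquad x\in H,
\]
that is, $\norm{C(\cdot+A)^{-1}x}_{\Berg^q}\lesssim\norm{x}$.
\end{theorem}

For contraction semigroups this covers all $q>2$, although the Weiss
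conjecture fails for them. If the output is scalar and decays as in
\eqref{eq:decay}, we can return to the time domain, still without
analyticity.

\begin{theorem}\label{thm:decay}
Let $\norm{T(t)}\le M$ for $t>0$, let $Y=\CC$, and assume
\eqref{eq:decay}. Then $C$ is $L^{2,q}$--admissible for every $q>q_M$.
\end{theorem}

In none of the three theorems can the threshold be lowered.

\begin{theorem}\label{thm:optimal}
For each $M>1$ there are a bounded analytic semigroup on a Hilbert space
with $\norm{T(t)}\le Me^{-t}$, a scalar valued $C$ satisfying
\eqref{eq:weiss} and \eqref{eq:decay}, and a vector $x$ such that
\[
CT(\cdot)x\notin L^{2,q}(0,\tau)\quad\text{and}\quad
C(\cdot+A)^{-1}x\notin\Berg^q
\]
whenever $1\le q<q_M$ and $\tau>0$.
\end{theorem}

The counterexamples in \cite{JZ,Haak} are built on conditional bases. By a
theorem of Gurari\u{\i} and Gurari\u{\i} \cite{GG} and James \cite{James},
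a normalised basis of a superreflexive space satisfies an upper $\ell^r$
estimate for some $r>1$. This is the idea behind our proofs: we construct
from the semigroup operators of norm at most $M$ that can stand in for
the projections of a basis. We need the Hilbert space case of their
theorem with a precise exponent and an error term, so we include a proof.

\begin{lemma}\label{lem:basis}
Let $M>1$ and $1/r=1-1/q_M$. Let $x_1,\dots,x_N\in H$ and
$\rho_k\ge\norm{x_k}$. Assume that for $1\le n<N$ and all real $\alpha_k$,
\begin{equation}\label{eq:tails}
\Bignorm{\sum_{k>n}\alpha_kx_k}^2\le
M^2\Bignorm{\sum_k\alpha_kx_k}^2+\sum_k\alpha_k^2\rho_k^2 .
\end{equation}
Then $\norm{\sum_kx_k}\le c_M(\sum_k\rho_k^r)^{1/r}$, where $c_M$ depends
only on $M$.
\end{lemma}

\begin{proof}
Let $(\delta_k)$ be the standard basis of $\ell^2$. The vectors
$(x_k,(M^2-1)^{-1/2}\rho_k\delta_k)$ in $H\oplus\ell^2$ satisfy
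\eqref{eq:tails} without its last term, and their norms are at most
$M(M^2-1)^{-1/2}\rho_k$. So we may assume that the last term is absent and
that all $x_k\ne0$. Let $\Gamma$ be the maximum of
$\norm{\sum\alpha_kx_k}$ over real $\alpha_k$ with
$\sum\norm{\alpha_kx_k}^r\le1$. It suffices to show $\Gamma\le2q_M$.
Multiplying the $x_k$ by maximising coefficients and deleting zeros, we
may assume
\[
\sum\norm{x_k}^r=1,\qquad\Bignorm{\sum x_k}=\Gamma,\qquad
\Bignorm{\sum\alpha_kx_k}\le\Gamma\quad(0\le\alpha_k\le1).
\]

Put $h=1/r\in(\frac12,1)$ and $\kappa=\cos(\pi/q_M)=(1-M^{-2})^{1/2}$.
Consider the quadratic form
\[
Q(u,v)=\kappa\norm{u}^2+\kappa\norm{v}^2-2\Re\dual uv .
\]
Call $(u,v)$ \emph{separated} if, for some $n$, $u$ is a real combination
of the $x_k$ with $k\le n$ and $v$ is a real combination of those with
$k>n$. In this case $\norm{v}\le M\norm{\alpha u+v}$ for all real
$\alpha$. Minimising in $\alpha$ gives
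$|\Re\dual uv|\le\kappa\norm u\norm v$, and hence $Q(u,v)\ge0$.

Divide $[0,1]$ into consecutive intervals $I_k$ of length $\norm{x_k}^r$,
and set
\begin{gather*}
f=\sum_k|I_k|^{-1}\eins_{I_k}x_k,\\
u(\tau)=\int_{s<\tau}(\tau-s)^{-h}f(s)\,\ud s,\qquad
v(\tau)=\int_{s>\tau}(s-\tau)^{-h}f(s)\,\ud s .
\end{gather*}
Since $\frac12<h<1$, Fubini's theorem shows that
$\int_\RR Q(u(\tau),v(\tau))\,\ud\tau$ equals
\[
\bigl(2\kappa B(1-h,2h-1)-B(1-h,1-h)\bigr)
\iint|s-s'|^{1-2h}\Re\dual{f(s)}{f(s')}\,\ud s\,\ud s',
\]
where $B$ is the Beta function. By Euler's reflection formula,
\[
\frac{B(1-h,1-h)}{B(1-h,2h-1)}=\frac{\sin2\pi(1-h)}{\sin\pi(1-h)}=2\kappa .
\]
Therefore
\begin{equation}\label{eq:zero}
\int_\RR Q(u(\tau),v(\tau))\,\ud\tau=0 .
\end{equation}

We bound the integrand from below. For $\tau<0$ it is non-negative, as
$u(\tau)=0$. For $\tau\in I_n$, let $\alpha$ and $\beta$ be the
coefficients of $x_n$ in $u(\tau)$ and $v(\tau)$. Both lie between $0$ and
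$|I_n|^{-h}/(1-h)=q_M/\norm{x_n}$. The two pairs
$(u(\tau),v(\tau))\pm(\alpha x_n,-\beta x_n)$ are separated, so the
parallelogram law for $Q$ gives
\[
Q(u(\tau),v(\tau))\ge-Q(\alpha x_n,-\beta x_n)\ge-4q_M^2 .
\]
For $\tau>1$ we have $v(\tau)=0$. The primitive $G(s)=\int_0^sf$ satisfies
$\norm{G(s)}\le\Gamma=\norm{G(1)}$, and so
\[
\norm{u(\tau)}
=\Bignorm{(\tau-1)^{-h}G(1)-h\int_0^1(\tau-s)^{-h-1}G(s)\,\ud s}
\ge\Gamma\tau^{-h}.
\]
Now \eqref{eq:zero} yields $\kappa\Gamma^2\le4q_M^2(2h-1)$. Finally,
$2h-1=1-2/q_M\le\kappa$ by concavity of the cosine on $[0,\pi/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Write $q=q_M$, and let $r$ be the conjugate exponent. That (b) implies (a)
follows from H\"older's inequality in the Laplace integral, and (c)
implies (a) because $L^{2,q}\subset L^{2,\infty}$. The converses rest on
the estimate
\begin{equation}\label{eq:square}
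\int_0^\infty\norm{\psi(sA)^2x}^q\,\frac{\ud s}s\lesssim\norm{x}^q ,
\end{equation}
which we prove first, with constants depending only on $M$.

Fix $s\in[1,2)$. For $k\in\ZZ$ let $J_k=(1+s2^kA^*)^{-1}$ and
$D_k=J_k-J_{k+1}=\psi(s2^kA)^*$. Then $\norm{J_k}\le M$ and
\begin{equation}\label{eq:offdiag}
\begin{split}
J_jD_k&=2^{k-j}(1-J_j)J_kJ_{k+1},\\
(1-J_j)D_k&=2^{j-k-1}J_j(1-J_k)(1-J_{k+1}).
\end{split}
\end{equation}
Let $(y_k)$ be a finitely supported sequence in $H$, and put
$x_k=D_k^2y_k$, $u=\sum_kx_k$ and $u_n=\sum_{k>n}x_k$. The vector $J_nu$
is close to $u_n$, but estimating the difference directly would enlarge
the constant $M$. We average over the index of the resolvent instead.
Fix $n$, let $\nu_j=\frac13\,2^{-|j-n|}$, so that $\sum\nu_j=1$, and define
\[
v_k=\sum_j\nu_j(\eins_{k>n}-J_j)D_ky_k,\qquad
w_j=\frac{v_j-v_{j-1}}{\nu_j}.
\]
By \eqref{eq:offdiag}, the norm of $(\eins_{k>n}-J_j)D_k$ is
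$\lesssim\min(1,2^{j-k})$ if $k>n$, and $\lesssim\min(1,2^{k-j})$ if
$k\le n$. Hence $\norm{v_k}\lesssim(1+|k-n|)2^{-|k-n|}\norm{y_k}$, and
\[
\sum_j\nu_j\norm{w_j}^2\lesssim\sum_k2^{-|k-n|/2}\norm{y_k}^2 .
\]
Summation by parts gives
\[
u_n-\sum_j\nu_jJ_ju=\sum_kD_kv_k=\sum_j\nu_jJ_jw_j ,
\]
that is, $u_n=\sum_j\nu_jJ_j(u+w_j)$. Since $\sum_j\nu_jw_j=0$, convexity
leads to
\begin{equation}\label{eq:exact}
\norm{u_n}^2\le M^2\sum_j\nu_j\norm{u+w_j}^2
\le M^2\norm u^2+c\sum_k2^{-|k-n|/2}\norm{y_k}^2 .
\end{equation}
If $M>1$, apply this to the sequences $(\alpha_ky_k)$.
Lemma~\ref{lem:basis}, with $\rho_k$ a multiple of $\norm{y_k}$, then gives
\begin{equation}\label{eq:upper}
\Bignorm{\sum_kD_k^2y_k}\lesssim\Bigl(\sum_k\norm{y_k}^r\Bigr)^{1/r}.
\end{equation}
If $M=1$, apply \eqref{eq:exact} to $(\dots,0,-y_n,y_{n+1},y_{n+2},\dots)$.
This gives
\[
2\Re\dual{u_n}{x_n}\le\norm{x_n}^2+c\sum_k2^{-|k-n|/2}\norm{y_k}^2 ,
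\]
and summing over $n$ proves \eqref{eq:upper} with $r=2$. By duality,
\eqref{eq:upper} says that
$\sum_k\norm{\psi(s2^kA)^2x}^q\lesssim\norm x^q$. Integration over
$s\in[1,2)$ proves \eqref{eq:square}.

Now assume (a). By analyticity,
\[
\norm{CT(t)}\le\norm{C(t^{-1}+A)^{-1}}\,\norm{(t^{-1}+A)T(t)}
\lesssim t^{-1/2}.
\]
In particular $C$ vanishes on $\ker A$, and
$\norm{CAT(t)}\lesssim t^{-3/2}$. Moreover,
$\norm{C\psi(sA)}\lesssim s^{-1/2}$ by (a). Since
$\psi(sA)=sA(1+sA)^{-1}(1+2sA)^{-1}$, we obtain
\[
\norm{CT(t)\psi(sA)}\lesssim\min(s^{-1/2},st^{-3/2}).
\]
Thus \eqref{eq:calderon} gives, for all $x\in H$,
\[
\norm{CT(t)x}\lesssim
m(t):=\int_0^\infty\min(s^{-1/2},st^{-3/2})\,
\norm{\psi(sA)^2x}\,\frac{\ud s}s .
\]
The function $t^{1/2}m(t)$ is the multiplicative convolution of
$\norm{\psi(\cdot A)^2x}$ with the kernel
$\min(t^{1/2},t^{-1})\in L^1(\ud t/t)$. By \eqref{eq:square} its norm in
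$L^q(\ud t/t)$ is $\lesssim\norm x$. This proves (b). It also proves (c),
since $m$ is non-increasing.
\end{proof}

Without analyticity, the resolvents on the real axis no longer control
the output, and all frequencies $\om$ must be treated together. Let
$\norm{T(t)}\le M$, put $S(t)=T(t)^*$, and let
\[
R_\la=\si(\la+A^*)^{-1}=\int_0^\infty\si e^{-\la t}S(t)\,\ud t ,
\]
so that $\norm{R_\la}\le M$. For $\si>0$ and $x\in H$ define
\begin{align*}
W_\si&=\bigl\{w\in H:\ \norm w\le1,\
\norm{R_\zeta w}\le(\Re\zeta/\si)^{1/4}
\text{ for all }\zeta\in\CC_+\bigr\},\\
\gamma_x(\la)&=\sup\bigl\{|\dual x{R_\la w}|:\ w\in W_\si\bigr\}.
\end{align*}
For $\si\le\si'$ we have
$W_{\si'}\subset W_\si\subset(\si'/\si)^{1/4}W_{\si'}$, so $\gamma_x$ is
continuous. Theorems~\ref{thm:bergman} and~\ref{thm:decay} both follow
from the next estimate, in which $C$ does not appear.

\begin{proposition}\label{prop:main}
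If $\norm{T(t)}\le M$ for $t>0$ and $q_M<q<\infty$, then
$\norm{\gamma_x}_{L^q(\mu)}\le c_{M,q}\norm x$ for all $x\in H$.
\end{proposition}

\begin{proof}
Choose $M_1>M$ and $h$ such that
\[
\tfrac12<h_1:=1-1/q_{M_1}<h<1-1/q .
\]
Implied constants depend only on $M$, $M_1$, $h$ and $q$. Fix $s\in[1,2)$
and $\vartheta\in[0,1)$, and consider the lattice
\[
\Lambda=\{s2^k(1+i(l+\vartheta)):\ k,l\in\ZZ\}.
\]
Given vectors $w_\la\in W_\si$ for $\la\in\Lambda$, write
$z_\la=R_\la w_\la$ and $z_F=\sum_{\la\in F}z_\la$. Let $K_N$ be the
smallest constant such that
\begin{equation}\label{eq:KN}
\norm{z_F}\le K_N|F|^h
\end{equation}
for all $F\subset\Lambda$ with $|F|\le N$ and all choices of the $w_\la$.
It is finite and non-decreasing in $N$. Our aim is to bound it uniformly.
In Steps 1 to 3, $F$ is a subset of $\Lambda$ with $|F|\le N$. The sets
$W_\si$ are balanced, so all estimates remain true when the $z_\la$ are
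multiplied by scalars of modulus at most one.

\smallskip
\emph{Step 1: vertical lines.} Let $F$ lie on one line $\Re\la=\si$. The
functions $e^{i\om t}$, $\la\in F$, are orthogonal on each interval of
length $2\pi/\si$. Hence, for arbitrary $u_\la\in H$,
\[
\Bignorm{\sum_FR_\la u_\la}
\le M\int_0^\infty\si e^{-\si t}\Bignorm{\sum_Fe^{-i\om t}u_\la}\,\ud t
\lesssim\Bigl(\sum_F\norm{u_\la}^2\Bigr)^{1/2}.
\]
Taking $u_\la=w_\la$ and $u_\la=R_\zeta w_\la$, we get
$\norm{z_F}\lesssim\sqrt N$ and
$\norm{R_\zeta z_F}\lesssim(\Re\zeta/\si)^{1/4}\sqrt N$. The integral
formula for $R_\la$ also gives
\[
\sum_F(S(t)-e^{i\om t})z_\la
=(e^{\si t}-1)\sum_Fe^{i\om t}z_\la
-\si\int_0^te^{\si\tau}S(t-\tau)\sum_Fe^{i\om\tau}w_\la\,\ud\tau .
\]
By orthogonality and the Cauchy--Schwarz inequality, this has norm
$\lesssim(\si t)^{1/2}\sqrt N$ when $\si t\le1$.

Now let $F$ be arbitrary and $b>0$. Summing geometric series over the
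vertical lines of $\Lambda$, we obtain
\begin{align}
\norm{R_\zeta z_F}&\lesssim(\Re\zeta/b)^{1/4}\sqrt N
&&\text{if }F\subset\{\si\ge b\},\label{eq:fast}\\
\Bignorm{\sum_F(S(t)-e^{i\om t})z_\la}&\lesssim\sqrt N
&&\text{if }F\subset\{\si\le b\},\ 0\le t\le1/b .\label{eq:slow}
\end{align}

\smallskip
\emph{Step 2: horizontal strips.} Let $F\subset\{\si\le b\}$, and let $n_j$
be the number of its points in the strip
$\Sigma_j=\{jb\le\om<(j+1)b\}$. We claim that
\begin{equation}\label{eq:strips}
\norm{z_F}\lesssim K_N\Bigl(\sum_jn_j^{2h}\Bigr)^{1/2}+\sqrt N .
\end{equation}
Put $f_j(t)=\sum_{F\cap\Sigma_j}e^{-i\om t}z_\la$. By \eqref{eq:KN},
$\norm{f_j(t)}\le K_Nn_j^h$ for all real $t$. Applying \eqref{eq:slow} to
the vectors $e^{-i\om t}z_\la$ gives
\[
\norm{z_F}\lesssim\Bignorm{\sum_jf_j(t)}+\sqrt N,\qquad0\le t\le1/b .
\]
The Fej\'er kernel
$\phi(t)=\frac b{2\pi}\bigl(\frac{\sin(bt/2)}{bt/2}\bigr)^2$ has integral
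one and is $\gtrsim b$ on $[0,1/b]$. Its Fourier transform vanishes
outside $(-b,b)$, so $f_j$ and $f_{j'}$ are orthogonal in
$L^2(\phi\,\ud t;H)$ when $|j-j'|\ge2$. Consequently
\[
b\int_0^{1/b}\Bignorm{\sum_jf_j}^2\,\ud t
\lesssim\sum_j\int_\RR\norm{f_j}^2\phi\,\ud t\le K_N^2\sum_jn_j^{2h},
\]
which proves \eqref{eq:strips}.

\smallskip
\emph{Step 3: cut-off operators of norm $M$.} We show that for each
$\eps>0$ there is a constant $c_\eps$, independent of $N$, $s$ and
$\vartheta$, with the following property. For every $E\subset\Lambda$ with
$|E|\le N$ and every $b>0$, there is an operator $V$ with $\norm V\le M$ and
\begin{align}
\norm{Vz_F}&\le c_\eps\sqrt N
&&\text{if }F\subset E\cap\{\si\ge b\},\label{eq:kill}\\
\norm{Vz_F-z_F}&\le\eps K_NN^h+c_\eps\sqrt N
&&\text{if }F\subset E\cap\{\si\le b\}.\label{eq:keep}
\end{align}
The operator $V$ will be a mean of $S(t)$ over almost periods of the most
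frequent frequencies in $E$. The weight is modelled on the
Bochner--Fej\'er kernels from the theory of almost periodic functions.

Let $L$ be a positive integer and $\eta=1/L$. Let $\mathcal J$ be the set
of those $j$ for which $|E\cap\Sigma_j|>\eta N$. Then $|\mathcal J|\le L$.
For a positive integer $d$, put
\[
P(t)=\prod_{j\in\mathcal J}\cos^{2d}(jbt/2)=\sum_{l\in\ZZ}p_le^{-ilbt}.
\]
The binomial theorem shows that $p_l\ge0$, $\sum p_l=1$ and
$p_0\ge(2d+1)^{-L}$. For $a>0$ we therefore have
\[
Z:=\int_0^\infty abe^{-abt}P(t)\,\ud t=\sum_lp_l\frac{a^2}{a^2+l^2}
\ge(2d+1)^{-L}.
\]
Let $\nu$ be the probability measure $Z^{-1}abe^{-abt}P(t)\,\ud t$ on
$\RR_+$, and define
\[
V=\int_0^\infty S(t)\,\ud\nu(t)=Z^{-1}\sum_lp_lR_{(a+il)b}.
\]
Clearly $\norm V\le M$. Call $t$ \emph{good} if $t\le\eta/b$ and
$|e^{ijbt}-1|\le\eta$ for all $j\in\mathcal J$. If the second condition
fails, then $P(t)\le(1-\eta^2/4)^d$. So the set of times that are not good
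has $\nu$--measure at most
\[
(2d+1)^L\bigl((1-\eta^2/4)^d+e^{-a\eta}\bigr).
\]
Choose first $d$ and then $a$, both depending only on $L$, to make this at
most $\eta$.

If $F\subset E\cap\{\si\ge b\}$, then \eqref{eq:fast} gives
$\norm{Vz_F}\lesssim(2d+1)^La^{1/4}\sqrt N$. Next let
$F\subset E\cap\{\si\le b\}$, and let $t$ be good. By \eqref{eq:slow},
$(S(t)-1)z_F$ differs from $\sum_F(e^{i\om t}-1)z_\la$ by $O(\sqrt N)$. In
the strips with $j\in\mathcal J$ we have $|e^{i\om t}-1|\le2\eta$, so
these strips together contribute at most $2\eta K_NN^h$. For the other
strips we use \eqref{eq:strips} and
\[
\sum_{j\notin\mathcal J}n_j^{2h}\le(\eta N)^{2h-1}N .
\]
Thus $\norm{(S(t)-1)z_F}\lesssim\eta^{h-1/2}K_NN^h+\sqrt N$ for good $t$.
For all other $t$ we have the bound $(M+1)K_NN^h$. Integrating against
$\nu$, we find
\[
\norm{Vz_F-z_F}\lesssim\eta^{h-1/2}K_NN^h+\sqrt N .
\]
Since $h>\frac12$, a large $L=L(\eps)$ gives \eqref{eq:kill} and
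\eqref{eq:keep}.

\smallskip
\emph{Step 4: blocks.} Let $m\ge2$ be an integer, and let $|E|=N\ge m$.
Order $E$ by decreasing real part. Cut it into consecutive blocks
$E_1,\dots,E_m$ of $\lfloor N/m\rfloor$ points each and a remainder of
fewer than $m$ points. The vectors $x_k=z_{E_k}$ have norm at most
$K_N(N/m)^h$. Given $n<m$, apply Step 3 with $b$ the smallest real part in
$E_n$. Then, for all $k$,
\[
\norm{Vx_k-\eins_{k>n}x_k}\le\delta:=\eps K_NN^h+c_\eps\sqrt N ,
\]
and therefore
\begin{align*}
\Bignorm{\sum_{k>n}\alpha_kx_k}^2
&\le\Bigl(M\Bignorm{\sum_k\alpha_kx_k}+\delta\sum_k|\alpha_k|\Bigr)^2\\
&\le M_1^2\Bignorm{\sum_k\alpha_kx_k}^2
+\frac{M_1^2\,m\delta^2}{M_1^2-M^2}\sum_k\alpha_k^2 .
\end{align*}
Lemma~\ref{lem:basis}, applied with $M_1$, yields
\[
\norm{z_E}\le c\,m^{h_1}\bigl(m^{-h}K_NN^h+\sqrt m\,\delta\bigr)+mM ,
\]
where $c$ depends only on $M$ and $M_1$. This holds trivially for $N<m$ as
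well. Fix $m$ with $c\,m^{h_1-h}\le\frac14$, and then $\eps$ with
$c\,m^{h_1+1/2}\eps\le\frac14$. We obtain
\[
\norm{z_E}\le\bigl(\tfrac12K_{|E|}+c'\bigr)|E|^h
\]
for every finite $E\subset\Lambda$, with $c'$ independent of $E$. Since
$K_N$ is finite and non-decreasing, it follows that
$K_N\le\frac12K_N+c'$. Hence $K_N\le2c'$ for all $N$.

Choosing the $w_\la$ and their phases suitably, we conclude that
$\sum_E\gamma_x(\la)\le2c'|E|^h\norm x$ for every finite
$E\subset\Lambda$. So the decreasing rearrangement of
$(\gamma_x(\la))_{\la\in\Lambda}$ is dominated by
$(2c'N^{h-1}\norm x)_{N\ge1}$. Since $(1-h)q>1$,
\[
\sum_{k,l\in\ZZ}\gamma_x\bigl(s2^k(1+i(l+\vartheta))\bigr)^q
\lesssim\norm x^q .
\]
The integral of the left hand side against $\ud\vartheta\,\ud s/s$ over
$[0,1)\times[1,2)$ is $\int\gamma_x^q\,\ud\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bergman}]
The Bergman estimate implies \eqref{eq:weiss}, because $\Berg^q$ embeds
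into $\Berg^\infty$. Conversely, let the supremum in \eqref{eq:weiss} be
at most one. For $y^*$ in the unit ball of $Y^*$, define $u_\la\in H$ by
\[
\dual x{u_\la}=\si^{1/2}\,y^*\bigl(C(\bar\la+A)^{-1}x\bigr),\qquad x\in H .
\]
Then $\norm{u_\la}\le1$. Since resolvents commute,
\[
R_\zeta u_\la=(\Re\zeta/\si)^{1/2}R_\la u_\zeta .
\]
Thus $\norm{R_\zeta u_\la}\le M\min(1,(\Re\zeta/\si)^{1/2})$, and
$u_\la/M\in W_\si$. Let $F(\la)=C(\la+A)^{-1}x$ and
$G(\la)=\si^{3/2}\norm{F'(\la)}$. Taking the supremum of
$|\dual x{R_\la u_\la}|$ over $y^*$ gives $G(\bar\la)\le M\gamma_x(\la)$.
Hence $\norm G_{L^q(\mu)}\lesssim\norm x$ by Proposition~\ref{prop:main}.

It remains to remove the derivative. As $F(\la)\to0$ for $\si\to\infty$,
\[
\si^{1/2}\norm{F(\la)}\le\int_1^\infty\tau^{-3/2}G(\tau\si+i\om)\,\ud\tau .
\]
The norm of $G(\tau\si+i\om)$ in $L^q(\mu)$ is
$\tau^{1/q}\norm G_{L^q(\mu)}$. Since $q>2$, Minkowski's inequality gives
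$\norm F_{\Berg^q}\lesssim\norm x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We may assume that $q<\infty$ and that the constant in \eqref{eq:decay} is
one. Choose $p\in(q_M,q)$. There are vectors $g(t)\in H$ with
$CT(t)x=\dual x{g(t)}$ for $x\in\DOMAIN(A)$. They satisfy
$\norm{g(t)}\le t^{-1/2}$ and $S(\tau)g(t)=g(t+\tau)$. In particular, $g$
is continuous on $(0,\infty)$. Put
\[
w_\la=\si^{3/2}\int_0^\infty te^{-\la t}g(t)\,\ud t,\qquad
\rho(\la)=\norm{w_\la}+\sum_{j\ge0}2^{j/4}\norm{S(2^j/\si)w_\la}.
\]
The function $\om\mapsto\norm{S(\tau)w_\la}$ has norm
$\lesssim\min(1,(\si\tau)^{-1/2})$ in $L^\infty$, by the triangle
inequality, and also in $L^2(\ud\om/\si)$, by Plancherel's theorem. So
$\rho(\si+i\,\cdot)$ is bounded in both spaces, uniformly in $\si$, and
hence in $L^{2p/(p-2)}(\ud\om/\si)$.

By the definition of $\rho$ and the boundedness of the semigroup,
$\norm{S(\tau)w_\la}\lesssim\rho(\la)(\si\tau)^{-1/4}$ for all $\tau>0$.
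Integration gives
$\norm{R_\zeta w_\la}\lesssim\rho(\la)(\Re\zeta/\si)^{1/4}$, and therefore
\[
|\dual x{R_\la w_\la}|\lesssim\rho(\la)\gamma_x(\la).
\]
Let $\norm x=1$ and $y(t)=\dual x{g(t)}$. Since
$R_\la w_\la=\frac12\si^{5/2}\int_0^\infty t^2e^{-\la t}g(t)\,\ud t$,
Plancherel's theorem and H\"older's inequality show that
\[
\frac\pi2\int_0^\infty(\si t)^4e^{-2\si t}|y(t)|^2\,\ud t
=\int_\RR|\dual x{R_\la w_\la}|^2\,\frac{\ud\om}\si
\lesssim\Bigl(\int_\RR\gamma_x(\la)^p\,\frac{\ud\om}\si\Bigr)^{2/p}.
\]
Let $a_k=\norm y_{L^2(2^k,2^{k+1})}$. For $2^{-k}\le\si\le2^{1-k}$ the left
hand side is $\gtrsim a_k^2$. Raise to the power $p/2$ and integrate
against $\ud\si/\si$. Proposition~\ref{prop:main} then gives
$\sum_ka_k^p\lesssim1$.

Finally, $|y(t)|>2^{-j/2}$ forces $t<2^j$. By Chebyshev's inequality,
\[
2^{-j}d_y(2^{-j/2})\le\sum_{k<j}\min(a_k^2,2^{k-j})
\le\sum_{k<j}a_k^{2p/q}\,2^{-(1-p/q)(j-k)} .
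\]
By Young's inequality the right hand side, as a sequence in $j$, has norm
$\lesssim1$ in $\ell^{q/2}$. Now \eqref{eq:lorentz} gives
$\norm y_{2,q}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We follow the construction in \cite{JZ,Haak}, with a basis of Babenko's
type \cite{Babenko}. The summability of coefficients in such bases is
determined in \cite{Ansorena}. What has to be added is control of the
constant, and for this we use the argument of Helson and Szeg\H{o}
\cite{HS}.

Let $\beta=\frac12-\frac1{q_M}$, so that $\cos\pi\beta=1/M$. In the Hardy
space $H=H^2(\mathbb D)$ put $e_n=z^n(1-z)^\beta$, $n\ge0$. These vectors
have equal norms, and their span is dense because $(1-z)^\beta$ is outer.
On the unit circle $|\arg(1-z)^{2\beta}|\le\pi\beta$, whence
\[
\bigl|\,|1-z|^{2\beta}-M^{-1}(1-z)^{2\beta}\bigr|
\le\kappa|1-z|^{2\beta},\qquad\kappa=(1-M^{-2})^{1/2}.
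\]
Let $u=(1-z)^\beta f$ and $v=(1-z)^\beta g$, where $f$ is a polynomial of
degree at most $n$ and $g$ is a polynomial divisible by $z^{n+1}$. The
function $g\bar f(1-z)^{2\beta}$ has mean zero on the circle, so
$|\dual vu|\le\kappa\norm u\norm v$. This implies
$\norm u\le M\norm{u+v}$. Hence $(e_n)$ is a Schauder basis whose partial
sum projections $P_n$ have norm at most $M$. In particular, the
coefficients of $x=\sum\xi_ne_n$ satisfy $|\xi_n|\lesssim\norm x$.

For $t>0$ define
\[
T(t)=\sum_{n\ge0}\bigl(e^{-4^nt}-e^{-4^{n+1}t}\bigr)P_n .
\]
Then $T(t)e_n=e^{-4^nt}e_n$ and $\norm{T(t)}\le Me^{-t}$. Moreover,
$\norm{tT'(t)}\le2M\sum4^nte^{-4^nt}\lesssim1$. So $T(\cdot)$ is a bounded
analytic $C_0$--semigroup. For $x\in\DOMAIN(A)$ the coefficients of $Ax$
are $4^n\xi_n$, so $Cx=\sum2^n\xi_n$ is bounded on $\DOMAIN(A)$. We have
\begin{equation}\label{eq:example}
CT(t)x=\sum_n2^ne^{-4^nt}\xi_n,\qquad
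C(\la+A)^{-1}x=\sum_n\frac{2^n\xi_n}{\la+4^n}.
\end{equation}
The first formula gives \eqref{eq:decay}, and hence \eqref{eq:weiss}.

Choose $0<\alpha_j\uparrow\frac12$, and $c_j>0$ so small that
$x=\sum_jc_j(1-z)^{-\alpha_j}$ converges absolutely in $H$. The $\xi_n$ are
the Taylor coefficients of $(1-z)^{-\beta}x$. They are positive, and for
each fixed $j$ we have $\xi_n\gtrsim(n+1)^{\alpha_j+\beta-1}$. These
exponents tend to $-1/q_M$, so $(\xi_n)\notin\ell^q$ for $q<q_M$.

By \eqref{eq:example}, the output is positive and decreasing, and
$t^{1/2}CT(t)x\ge\xi_n/(2e)$ on $[4^{-n-1},4^{-n}]$. Hence it is not in
$L^{2,q}(0,\tau)$. In the second series of \eqref{eq:example} all terms
have positive real part. Thus $\si^{1/2}|C(\la+A)^{-1}x|\gtrsim\xi_n$ on
the rectangle $4^n\le\si<4^{n+1}$, $|\om|\le4^n$. These rectangles are
disjoint and have equal $\mu$--measure, so
$C(\cdot+A)^{-1}x\notin\Berg^q$.
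\end{proof}

\begin{remark}\label{rem:shift}
Analyticity cannot be dropped from Theorem~\ref{thm:analytic}, and
Theorem~\ref{thm:decay} does not extend to infinite dimensional $Y$. Take
the right shift semigroup on $H=Y=L^2(\RR_+)$, for which $M=1$ and
$\DOMAIN(A)=H^1_0(\RR_+)$. Let $(Cf)(s)=s^{-1/2}f(s)$. This operator is
bounded on $\DOMAIN(A)$, because $|f(s)|\le s^{1/2}\norm{f'}$. Moreover,
\[
\norm{CT(t)f}^2=\int_0^\infty\frac{|f(s)|^2}{s+t}\,\ud s .
\]
So \eqref{eq:decay} and \eqref{eq:weiss} hold. But $\norm{CT(t)f}$ is
decreasing, and $t^{1/2}\norm{CT(t)f}\to\norm f$ as $t\to\infty$. Hence no
non-zero output lies in $L^{2,q}(\RR_+;Y)$ with $q<\infty$.
\end{remark}

\medskip
\noindent{\bf Open problem:}
For $M>1$ we do not know whether Theorems~\ref{thm:bergman}
and~\ref{thm:decay} hold at $q=q_M$. In the analytic case the endpoint
comes from \eqref{eq:exact}, where averaging removes the error without
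changing $M$. For the cut-off operators of Step~3 we have only an
approximate substitute, and this forces the passage from $M$ to $M_1$.

\begin{thebibliography}{99}

\bibitem{Ansorena} J.~L. Ansorena, \emph{Fourier coefficients of functions
in power-weighted $L_2$-spaces and conditionality constants of bases in
Banach spaces}, arXiv:2109.09643.

\bibitem{Babenko} K.~I. Babenko, \emph{On conjugate functions}, Dokl. Akad.
Nauk SSSR \textbf{62} (1948), 157--160.

\bibitem{Grafakos} L.~Grafakos, \emph{Classical Fourier analysis}, 2nd ed.,
Springer, 2008.

\bibitem{GG} V.~I. Gurari\u{\i} and N.~I. Gurari\u{\i}, \emph{Bases in
uniformly convex and uniformly smooth Banach spaces}, Izv. Akad. Nauk SSSR
Ser. Mat. \textbf{35} (1971), 210--215.

\bibitem{Haak} B.~H. Haak, \emph{The Weiss conjecture and weak norms},
J. Evol. Equ. \textbf{12} (2012), 855--861; arXiv:1206.5109.

\bibitem{Haase} M.~Haase, \emph{The functional calculus for sectorial
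operators}, Birkh\"auser, 2006.

\bibitem{HS} H.~Helson and G.~Szeg\H{o}, \emph{A problem in prediction
theory}, Ann. Mat. Pura Appl. \textbf{51} (1960), 107--138.

\bibitem{HJS} R.~Hosfeld, B.~Jacob and F.~L. Schwenninger,
\emph{Characterization of Orlicz admissibility}, arXiv:2111.01514.

\bibitem{JP} B.~Jacob and J.~R. Partington, \emph{The Weiss conjecture on
admissibility of observation operators for contraction semigroups},
Integral Equations Operator Theory \textbf{40} (2001), 231--243.

\bibitem{JPP} B.~Jacob, J.~R. Partington and S.~Pott, \emph{Admissible and
weakly admissible observation operators for the right shift semigroup},
Proc. Edinb. Math. Soc. \textbf{45} (2002), 353--362.

\bibitem{JPP2} B.~Jacob, J.~R. Partington and S.~Pott, \emph{Zero-class
admissibility of observation operators}, arXiv:0810.0972.

\bibitem{JZ} B.~Jacob and H.~Zwart, \emph{Counterexamples concerning
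observation operators for $C_0$-semigroups}, SIAM J. Control Optim.
\textbf{43} (2004), 137--153.

\bibitem{James} R.~C. James, \emph{Super-reflexive spaces with bases},
Pacific J. Math. \textbf{41} (1972), 409--419.

\bibitem{LeMerdy} C.~Le~Merdy, \emph{The Weiss conjecture for bounded
analytic semigroups}, J. London Math. Soc. \textbf{67} (2003), 715--738.

\bibitem{Weiss} G.~Weiss, \emph{Two conjectures on the admissibility of
control operators}, in: Estimation and control of distributed parameter
systems, Birkh\"auser, 1991, 367--378.

\bibitem{Zwart} H.~Zwart, \emph{Sufficient conditions for admissibility},
Systems Control Lett. \textbf{54} (2005), 973--979.

\end{thebibliography}

\end{document}
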